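# SGD AND WEIGHT DECAY CAN TAKE DOUBLY EXPONENTIAL TIME TO REACH LOW RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near convergence, SGD with weight decay is known to leave a layer close to rank $NB$, where $B$ is the batch size and $N$ is the number of patches. We ask how long SGD takes to reach this rank, and how long it takes to go below it. Batches are drawn independently, the learning rate $\mu$ is constant, and the weight decay is $\lambda$. Whenever its norm stays bounded, the first layer comes close to rank $NB$ in expected time $\exp(O(1/(\mu\lambda)))$. We construct three-layer networks on one-hot patches for which the expected time to reach approximate rank $r$ is
$$\exp\big(\Theta(1/(\mu\lambda^{J_r}))\big).$$
Here $J_r$ is the least number of batches that have at most $r$ patterns in common. This holds for the squared hinge loss, a box of initializations, and $\mu,\lambda$ below inverse-polynomial thresholds. For the logistic loss, the exponent holds up to logarithmic factors. When all patches are distinct, $J_r=1$ exactly for $r\ge NB$, so the bound $NB$ cannot be lowered on the first time scale. For other choices of data the waiting time is finite but doubly exponential in the width, even at batch size one in a convolutional network.

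## 1 INTRODUCTION

Stochastic gradient descent (SGD) with weight decay tends to produce weight matrices of low rank. Anonymous (2022) explains this through a near-convergence regime: if the regularized gradient on some batch is small, then a layer with $N$ patches is close to a matrix of rank at most $NB$. The same paper shows that SGD noise prevents exact convergence of a fully-connected network to anything but the zero function, even when $B=m-1$ for $m$ samples. The analysis does not say when the rank bound is reached, whether SGD can go below it, or how long the noise can last.

In this paper we answer these questions for an explicit family of networks. Weight decay shrinks a unit slowly, at rate $\lambda$, and only while the batches avoid it. A small unit that does see its data grows back much faster. Suppose that several units must be small at the same moment and that no batch avoids them all. Then some of them must first be shrunk far enough to stay small while the others decay. Each such stage multiplies the *logarithm* of the waiting time by about $1/\lambda$. We prove that no sequence of batches can skip a stage.

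The contributions are as follows.

- In Props. 1–2 we bound the waiting time from above for general networks with bounded iterates. The first layer always reaches approximate rank $NB$ in expected time $\exp(O(1/(\mu\lambda)))$. Units that can be silenced in $J$ groups become small together in expected time $\exp(O(1/(\mu\lambda^J)))$, with constants that depend on the weight and gradient bounds.

- In Thm. 1, the main result, we prove a matching lower bound. It concerns three-layer networks on one-hot patches, with small $\lambda$ and an explicit box of initializations. It identifies the exponent $J_r$ for every arrangement of the patches, every batch size $B<m$ and every target rank.

- In Sec. 3.3 we apply Thm. 1 to the results of Anonymous (2022). Reaching rank $NB$ can take time $\exp(\Omega(1/(\mu\lambda)))$, and reaching rank $NB-1$ can take time $\exp(\Omega(1/(\mu\lambda^2)))$. A network of width $n$ can survive for $\exp(2^n)$ steps and still converge to zero almost surely. With shuffled epochs, the same networks keep full rank forever.

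### 1.1 RELATED WORK

Several papers bound the rank from above. Galanti et al. (2022) replace near-convergence by the assumption that the ratio of consecutive weight norms tends to one, and obtain approximate rank $NB\log(2/\epsilon)/(2\mu\lambda)$. This exceeds the width in our examples. Chen et al. (2024) obtain approximate rank two for two-layer networks when all batch gradients are small. Kuzborskij & Abbasi-Yadkori (2025) bound stable ranks at stationary points. None of these results bounds a waiting time from below.

The closest work is Wang & Jacot (2023), on deep linear networks for matrix completion. At small learning rates they show that, for every $r\ge1$, a run of $\tilde O(1/(\mu\lambda))$ suitably restricted samples brings SGD to approximate rank $r$, and that the rank never rises again. Our upper bounds use their idea of forcing a rare run of samples, and Prop. 1 is the repeated-sample variant that they suggest. Our examples show that both of their conclusions can fail once a layer is nonlinear. Different ranks can lie on different time scales, and drops in rank can be reversed.

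Chen et al. (2023) study when gradient noise attracts SGD to simpler subnetworks. Ziyin et al. (2022) show that weight decay makes the origin a local minimum of sufficiently deep linear networks. For smooth objectives, Azizian et al. (2025) express hitting times of small-step SGD as exponentials of a variational energy divided by $\mu$. We determine how the corresponding exponent depends on $\lambda$, without taking $\mu\to0$. Two standard tools enter our construction: the decoupling of orthogonal inputs (e.g., Boursier et al., 2022) and the balancedness of adjacent layers (Du et al., 2018). To our knowledge, the lower bound and its hierarchy of exponents are new.

## 2 PROBLEM SETUP

We follow the setting of Anonymous (2022). A network $f_W$ is trained on $S=\{(x_i,y_i)\}_{i=1}^m$ with loss $\ell$ and penalty $\lambda\|W\|^2$.

**Optimization.** A batch is a subset of $S$ of size $B$, where $1\le B<m$. Unless stated otherwise, the batches $\tilde S_t$ are independent and uniform. With $\rho:=1-2\mu\lambda$, step $t$ is
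$$W_{t+1}=\rho W_t-\frac{\mu}{B}\sum_{(x,y)\in\tilde S_t}\nabla_W\ell(f_{W_t}(x),y).$$
We assume $\mu,\lambda>0$ and $\mu\lambda\le1/4$. Gradients are computed by backpropagation, with $\sigma'(0)=0$ for the ReLU $\sigma$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For $\delta>0$, $\operatorname{rank}_\delta$ counts the singular values larger than $\delta$. Let $W^1$ be the weight matrix of the first layer, with one row per unit or channel. The waiting time for rank $r$ is
$$T_r:=\inf\{t\ge0:\operatorname{rank}_\delta(W^1_t)\le r\}.$$
A unit is *silent* on a batch if all its preactivations on that batch are nonpositive.

### 2.1 ARCHITECTURES

The lower bound uses the following family.

**Data.** There are $n\ge2$ *patterns*, the standard basis vectors $e_1,\dots,e_n$ of $\mathbb R^n$. Pattern $j$ has a label $\bar y_j\in\{\pm1\}$. Each sample is a list $x=(x^1,\dots,x^N)$ of $N$ patterns, with repetitions allowed. Each pattern occurs in at least one sample. Every patch $x^k$ carries the label $y^k$ of its pattern.

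**Network.** The parameters are $W^1\in\mathbb R^{n\times n}$, $v\in\mathbb R^n$ and $c\in\mathbb R$. The output at position $k$ is
$$f_W(x)^k=c\,\phi\big(v^\top\sigma(W^1x^k)\big).$$
We allow two choices of $\phi$. Either $\phi=\sigma$ and all labels are $+1$, or $\phi$ is the identity and the labels are arbitrary. For $N=1$ this is a fully-connected network with scalar output. For $N>1$ it is a stack of three $1\times1$ convolutions with one output per position.

**Loss.** Let $\ell(f,y)=\frac1N\sum_k\psi(y^kf^k)$ and $q:=-\psi'$. We take either

- the squared hinge loss $\psi(z)=\frac12(1-z)_+^2$, with $\Phi:=1$; or
- the logistic loss $\psi(z)=\log(1+e^{-z})$, with $\Phi:=\max\{1,2\log(1/\lambda)\}$.

We use only three properties, which both losses have:
$$0\le q\le1\ \text{ on }[0,\infty),\qquad q\ge\tfrac14\ \text{ on }[0,\tfrac14],\qquad zq(z)\le\lambda\ \text{ for }z\ge\Phi.\tag{1}$$
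For the logistic loss, the last one follows from $ze^{-z}\le e^{-z/2}$.

**Hyperparameters.** Define
$$M:=5\Phi^{1/3},\qquad \Lambda:=\sqrt n\,M,\qquad \delta_0:=\frac1{12\sqrt\Lambda},\qquad \kappa:=256\,nm^2N\sqrt\Lambda\,\lambda .$$
We assume
$$\mu\le\frac1{2\Lambda},\qquad \kappa\le1,\qquad 0<\delta\le\delta_0.\tag{2}$$

**Initialization.** Write $W^1=\operatorname{diag}(w)+O$, where $O$ has zero diagonal, and let $a_j:=\bar y_jv_j$. We start from any point with
$$a_j,w_j\in[0.9,1.1],\qquad c\in[1.1,1.25],\qquad O\le0\text{ entrywise},\qquad\|O\|_2\le\delta_0.\tag{3}$$
This set contains a box of positive volume.

**The exponent.** Call a set of patterns *avoidable* if some batch contains none of them. For $0\le r<n$, let $J_r$ be the least number of avoidable sets whose union has at least $n-r$ elements. Set $J_r=\infty$ if there is no such collection. Equivalently, $J_r$ is the least number of batches that have at most $r$ patterns in common.

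## 3 THEORETICAL RESULTS

We first give upper bounds that do not depend on the construction. We then show that the construction attains them.

### 3.1 UPPER BOUNDS ON THE WAITING TIME

Both propositions in this section are proved in Appendix A. The first shows that the rank $NB$ needs no near-convergence assumption, provided that we wait long enough.

**Proposition 1.** *Consider any network whose first layer is convolutional with $N$ patches, any data and any differentiable loss. Suppose that $\|W^1_t\|_2\le R$ for all $t$ almost surely, where $R>\delta$. Then*
$$\mathbb E\,T_{NB}\le D\binom mB^{D},\qquad D:=\Big\lceil\frac{\log(R/\delta)}{2\mu\lambda}\Big\rceil.$$

Lower ranks can be reached by silencing groups of units one after another.

**Proposition 2.** *Let the first layer have $n$ ReLU units, and let $u_j$ collect the incoming and outgoing weights of unit $j$. Let $\mathcal W\ni W_0$ be a set that no SGD step leaves. Suppose that on $\mathcal W$, for all $i$ and $j$,*
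$$\|u_j\|\le R,\qquad\|\nabla_{u_j}\ell(f_W(x_i),y_i)\|\le G\|u_j\|,$$
*where $G\ge2\lambda$. Suppose also that at least $n-r$ units can be split into $J$ groups such that, at every $W\in\mathcal W$, each group is silent on some batch. Then, for $\delta\le R/e$,*
$$\log\mathbb E\,T_r\le\frac{4m\log(\sqrt nR/\delta)}{\mu\lambda}\Big(\frac G\lambda\Big)^{J-1}.$$

For a bias-free fully-connected ReLU network with a continuously differentiable loss, a finite $G$ exists on every bounded set. Indeed, the gradient in the incoming weights of a unit is bounded by a multiple of its outgoing weights, and conversely.

The factor $(G/\lambda)^{J-1}$ comes from one particular schedule of batches, so it might appear wasteful. We show next that its power of $\lambda$ is necessary.

### 3.2 A MATCHING LOWER BOUND

From now on we work in the setting of Sec. 2.1 and assume (2) and (3). The three lemmas below hold for every sequence of batches. They are proved in Appendix A.

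Let $s_j:=a_j+w_j$ be the *size* of unit $j$. Let $k_j$ be the number of occurrences of $e_j$ in the current batch. We say that the step *feeds* unit $j$ if $k_j\ge1$.

**Lemma 1.** *Let $\mathcal W$ be the set of parameters with $O\le0$, $\|O\|_2\le\delta_0$ and, for all $j$,*
$$a_j,w_j>0,\qquad \tfrac12\le a_j/w_j\le2,\qquad s_j\le M,\qquad\max\{a_j,w_j\}\le c\le\|a\|.$$
*Then $W_0\in\mathcal W$, and no SGD step leaves $\mathcal W$. On $\mathcal W$ we have $c\le\Lambda$, and one step gives $O'=\rho O$ and*
$$s_j'=(\rho+\eta_jc)\,s_j,\qquad \eta_j:=\frac{\mu k_j}{BN}\,q(ca_jw_j)\in[0,\mu].\tag{4}$$

The inequality $c\ge\max_j s_j/2$ is what couples the units. As long as one unit is large, the shared weight $c$ is large, and every small unit that is fed grows quickly.

Put $\theta:=\Lambda^{-1/2}=12\delta_0$ and define
$$A_t:=\{j:s_j(t)\le\theta/2\},\qquad\tau:=\inf\{t:A_t=[n]\},\qquad\varepsilon:=128BN\sqrt\Lambda\,\lambda.$$
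Since $\varepsilon=B\kappa/(2nm^2)$, we have
$$\varepsilon\le\frac B{2m}<1,\qquad n\varepsilon\le\kappa\le1.\tag{5}$$

**Lemma 2.** *Let $t\le\tau$ and $j\in A_t$. There is an integer $h_j$ with $1/(6\mu\lambda)\le h_j\le t$ such that at most $\varepsilon h_j$ of the last $h_j$ steps before time $t$ feed unit $j$.*

Each small unit therefore has a window in which it was almost never fed. All these windows end at time $t$. If a set of units is not avoidable, their windows cannot have comparable lengths, because every batch feeds one of them. Iterating this observation gives the next lemma.

**Lemma 3.** *If $t\le\tau$ and $|A_t|\ge n-r$, then $J_r<\infty$ and*
$$\max_{j\in A_t}h_j\ge\frac{\kappa^{1-J_r}}{6\mu\lambda}.$$

We can now state the main result. Let
$$E_r:=\frac{\kappa^{1-J_r}}{96\,m\mu\lambda},$$
with $E_r:=\infty$ when $J_r=\infty$.

**Theorem 1.** *Consider the networks of Sec. 2.1 under (2) and (3), and let $0\le r<n$. If $J_r=\infty$, then $T_r=\infty$. Otherwise, $\mathbb P[T_r\le t]\le te^{-E_r}$ for all $t\ge0$, and*
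$$\frac{1}{192\,m\mu\lambda}\Big(\frac1\kappa\Big)^{J_r-1}\ \le\ \log\mathbb E\,T_r\ \le\ \frac{4m\log(2\Lambda/\delta)}{\mu\lambda}\Big(\frac\Lambda\lambda\Big)^{J_r-1}.$$
*In particular, for the squared hinge loss,*
$$\log\mathbb E\,T_r=\Theta\Big(\frac1{\mu\lambda^{J_r}}\Big),$$
*with constants that depend only on $n,m,N$ and $\delta$. For the logistic loss with $\delta=\delta_0$, the same holds up to powers of $\log(1/\lambda)$.*

*Proof.* We first relate rank to sizes. Suppose that $\operatorname{rank}_\delta(W^1_t)\le r$. By Weyl's inequality and $\|O\|_2\le\delta_0$, at least $n-r$ indices satisfy $w_j\le2\delta_0$. For these indices $s_j\le3w_j\le\theta/2$. Hence
$$\operatorname{rank}_\delta(W_t^1)\le r\ \Longrightarrow\ |A_t|\ge n-r.\tag{6}$$
Let $\tau_r$ be the first time at which $|A_t|\ge n-r$. Then $1\le\tau_r\le\min\{\tau,T_r\}$. If $J_r=\infty$, Lem. 3 gives $\tau_r=\infty$, so $T_r=\infty$.

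Now let $J_r<\infty$ and fix an integer $t$. Suppose that $t\le\tau$ and $|A_t|\ge n-r$. By Lems. 2–3 and (5), there are a unit $j$ and an integer $h$ with
$$t\ge h\ge h_*:=\frac{\kappa^{1-J_r}}{6\mu\lambda}$$
such that at most $hB/(2m)$ of the last $h$ steps feed $j$.

For fixed $j$, the steps feed $j$ independently, each with probability at least $B/m$. By the Chernoff bound, the event above has probability at most $e^{-hB/(8m)}\le e^{-h/(8m)}$ for each pair $(j,h)$. Summing over $j$ and $h\ge h_*$ gives at most
$$\frac{n\,e^{-h_*/(8m)}}{1-e^{-1/(8m)}}\le16nm\,e^{-2E_r}.$$
By (2) and $\Lambda\ge5\sqrt2$,
$$E_r\ge\frac{512}{96}\,nm\Lambda^{3/2}\kappa^{1-J_r}\ge90\,nm\,\kappa^{1-J_r}.\tag{7}$$
In particular $E_r\ge\log(16nm)$, and we obtain
$$\mathbb P\big[t\le\tau,\ |A_t|\ge n-r\big]\le e^{-E_r}.\tag{8}$$
A union bound over times gives
$$\mathbb P[T_r\le t]\le\mathbb P[\tau_r\le t]\le te^{-E_r}.\tag{9}$$
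Taking $t=e^{E_r}/2$ shows that $\mathbb E\,T_r\ge e^{E_r}/4\ge e^{E_r/2}$. This is the stated lower bound.

For the upper bound we apply Prop. 2 to the set $\mathcal W$ of Lem. 1. On this set $\|u_j\|\le s_j+\delta_0\le2M$. Unit $j$ is active only on the pattern $e_j$, so each sample gradient in $u_j$ has norm at most $c\,(a_j^2+w_j^2)^{1/2}\le\Lambda\|u_j\|$. The units of an avoidable set are silent on any batch that avoids it. Thus Prop. 2 applies with $R=2M$, $G=\Lambda$ and $J=J_r$.

Finally, $\Lambda=5\sqrt n$ for the squared hinge loss, so $\kappa$ is a constant multiple of $\lambda$, and $J_r\le n$. For the logistic loss, $\Lambda$ carries an extra factor $(2\log(1/\lambda))^{1/3}$. □

The lower bound also applies to the normalized rank used in the experiments of Anonymous (2022), which counts singular values of $W^1/\|W^1\|_2$ above a tolerance. Since $\|W^1_t\|_2\le2M$, that count is at least $\operatorname{rank}_{\delta_0}(W^1_t)$ whenever the tolerance is at most $\delta_0/(2M)$.

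### 3.3 THE RANK BOUND AND THE LIFETIME OF "SGD NOISE"

We now compute $J_r$ in several cases. The first gives the bound $NB$ an exact meaning.

**Corollary 1.** *If all $n=mN$ patches in the training set are distinct, then*
$$J_r=\Big\lceil\frac{mN-r}{(m-B)N}\Big\rceil.$$
*In particular, $J_r=1$ for $NB\le r<n$, and $J_r\ge2$ for $r<NB$.*

*Proof.* The maximal avoidable sets are the sets of patches of $m-B$ samples. So $J$ avoidable sets cover at most $\min\{m,J(m-B)\}N$ patterns, and this number is attained. □

Together with Thm. 1, this shows that Prop. 1 is sharp in two ways for the squared hinge loss and $\lambda\to0$. Its time scale $\exp(\Theta(1/(\mu\lambda)))$ is already needed to lower the rank by one. Its rank $NB$ cannot be replaced by $NB-1$, which takes time $\exp(\Omega(1/(\mu\lambda^2)))$.

The next case concerns the dichotomy of Anonymous (2022) between persistent noise and convergence to zero. A network can belong to the second alternative and yet stay away from zero for a doubly exponential time.

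**Corollary 2.** *Let $m=n$, and take either*

1. *$N=1$, $B=n-1$ and $x_i=e_i$; or*
2. *$N=n-1$, $B=1$, and $x_i$ the list of all patterns except $e_i$.*

*Use the squared hinge loss with $\mu=1/(10\sqrt n)$, $\lambda=1/(1200n^5)$ and any initialization satisfying (3). Then $W_t\to0$ almost surely. Nevertheless, for $\delta=\delta_0$ and every $0\le r<n$,*
$$\mathbb P\big[T_r\le\exp(2^{n-r})\big]\le\exp(-2^{n-r}).$$

*Proof.* In both cases the nonempty avoidable sets are the singletons, so $J_r=n-r$. Condition (2) holds with $\kappa\le1/2$. By (7), $E_r\ge2^{n-r+1}$, and the probability bound follows from Thm. 1.

For convergence, apply Thm. 1 with $\delta=\lambda/(3\sqrt n)$. Then $T_0<\infty$ almost surely. At that time $w_j\le\delta$ for all $j$, so $c\le\|a\|\le\|s\|\le\lambda$. While $\|s\|\le\lambda$, equation (4) gives $s_j'\le(1-\mu\lambda)s_j$. Thus $s$, $c$ and $O$ all tend to zero. □

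Prop. 2 gives $\mathbb E\,T_0\le\exp(n^{O(n)})$ in both cases, so the doubly exponential scale is the correct one. The last corollary describes the rank at typical times.

**Corollary 3.** *Consider the networks of Sec. 2.1 under (2) and (3).*

1. *For every integer $t\le e^{E_0/2}$,*
$$\mathbb P[\operatorname{rank}_\delta(W^1_t)<n]\le e^{-E_{n-1}}+e^{-E_0/2}.$$
2. *Suppose instead that $B$ divides $m$ and that each epoch runs through a partition of $S$ into batches, in any order. Then $\operatorname{rank}_\delta(W^1_t)=n$ for all $t$.*

*Proof.* For part 1, combine (6) and (8) with $r=n-1$. Then add $\mathbb P[\tau<t]\le e^{-E_0/2}$, which follows from (9) because $\tau=\tau_0$. When $J_{n-1}$ or $J_0$ is infinite, the corresponding event is empty by Lem. 3.

For part 2, suppose that $A_t$ is ever nonempty. Take the first such time $t$ and some $j\in A_t$. The window of Lem. 2 contains at least $h_jB/m-2$ complete epochs, and each of them feeds $j$. By (5), $h_jB/m-2\le h_jB/(2m)$, so $h_j\le4m$. This contradicts $h_j\ge1/(6\mu\lambda)>4m$, which follows from (2). Hence $A_t$ is always empty, and (6) gives the claim. □

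Part 1 shows that drops in rank can be reversed. Fix the data, $\delta$ and the squared hinge loss, and suppose that $J_r<J_0<\infty$. By Thm. 1 and Markov's inequality, $T_r<\lfloor e^{E_0/2}\rfloor$ with probability tending to one as $\lambda\to0$. By part 1, the rank is again $n$ at time $\lfloor e^{E_0/2}\rfloor$, also with probability tending to one.

The exponent can also be hard to compute. Take $N=1$ and let $e_j$ occur $g_j$ times. A set of patterns is avoidable exactly when its multiplicities sum to at most $m-B$. So $J_0$ is the optimal number of bins of capacity $m-B$ for items of sizes $g_1,\dots,g_n$. Bin packing is strongly NP-hard (Garey & Johnson, 1979). It is therefore NP-hard to compute the exponent in Thm. 1 from the training set and the batch size.

## 4 CONCLUSIONS

With independent batches, SGD and weight decay bring a bounded first layer close to rank $NB$ after a time exponential in $1/(\mu\lambda)$. Our examples show that neither this rank nor this time scale can be improved without further assumptions. Below $NB$ they exhibit a hierarchy of time scales, indexed by a covering number of the batches, that extends up to a double exponential in the width. The first layer has full rank at typical times, and under shuffled epochs it has full rank at all times.

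These are worst-case statements. They use one-hot patches, a weight decay that is polynomially small in the problem size, and an initialization that assigns one unit to each pattern. It remains open which exponents arise from Gaussian initialization, and whether inner layers obey a similar hierarchy.

## A PROOFS

**Proof of Proposition 1.** The gradient of a sample's loss with respect to $W^1$ has its rows in the span of that sample's $N$ patches. Suppose that one fixed batch is drawn $D$ times in a row, starting at time $t$. Then $W^1_{t+D}-\rho^DW^1_t$ has its rows in a subspace of dimension at most $NB$. Also $\|\rho^DW^1_t\|_2\le e^{-2\mu\lambda D}R\le\delta$. Hence $\operatorname{rank}_\delta(W^1_{t+D})\le NB$.

Each block of $D$ steps is such a run with probability $\binom mB^{-D}$, independently of the other blocks. The expected number of blocks until the first run is $\binom mB^D$. □

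**Proof of Proposition 2.** A step on which unit $j$ is silent multiplies $u_j$ by exactly $\rho\le e^{-2\mu\lambda}$. Any step multiplies $\|u_j\|$ by at most $\rho+\mu G\le e^{\mu G}$.

Let $b:=\log(\sqrt nR/\delta)\ge1$. Set $H_{J+1}:=0$, and for $i=J,\dots,1$ define
$$D_i:=\Big\lceil\frac{b+\mu GH_{i+1}}{2\mu\lambda}\Big\rceil,\qquad H_i:=D_i+H_{i+1}.$$
Consider the following schedule of $H_1$ steps. For $i=1,\dots,J$ in turn, and for $D_i$ steps, choose a batch on which group $i$ is silent at the current parameters.

A unit of group $i$ has norm at most $R$ when its phase begins, and $H_{i+1}$ steps follow that phase. Its final norm is therefore at most
$$R\exp(-2\mu\lambda D_i+\mu GH_{i+1})\le Re^{-b}=\delta/\sqrt n.$$
So at the end of the schedule, $n-r$ rows of $W^1$ have joint Frobenius norm at most $\delta$, and $\operatorname{rank}_\delta(W^1)\le r$.

Since $G/\lambda\ge2$ and $b/(2\mu\lambda)\ge1$, we have $H_i\le(G/\lambda)H_{i+1}+b/(\mu\lambda)$. This gives
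$$H_1\le\frac{2b}{\mu\lambda}\Big(\frac G\lambda\Big)^{J-1}.$$
Conditionally on the past, each prescribed batch is drawn with probability $\binom mB^{-1}\ge2^{-m}$. Thus every block of $H_1$ steps follows the schedule with conditional probability at least $2^{-mH_1}$. It follows that $\mathbb E\,T_r\le H_12^{mH_1}\le e^{2mH_1}$. □

**Proof of Lemma 1.** The initialization (3) lies in $\mathcal W$, because $s_j\le2.2\le M$ and $\|a\|\ge0.9\sqrt2>1.25$. On $\mathcal W$ we have $c\le\|a\|\le\sqrt nM=\Lambda$.

Since $O\le0$, only unit $j$ is active on the patch $e_j$. The margin on this patch is $z_j=ca_jw_j>0$ for either choice of $\phi$. The entries of $O$ receive no loss gradient, so $O'=\rho O$. The remaining weights satisfy
$$a_j'=\rho a_j+\eta_jcw_j,\qquad w_j'=\rho w_j+\eta_jca_j,\qquad c'=\rho c+\sum_i\eta_ia_iw_i.$$
Adding the first two equations gives (4). By (1), $\eta_j\ge0$ and $\sum_j\eta_j\le\mu$. By (2), $\mu M\le\frac12\le\rho$. We now check each condition that defines $\mathcal W$.

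*Positivity and ratios.* The pair $(a_j',w_j')$ is a combination of $(a_j,w_j)$ and $(w_j,a_j)$ with coefficients $\rho>0$ and $\eta_jc\ge0$. Both pairs lie in the convex cone of positive vectors with ratio in $[\frac12,2]$, so the new pair does too.

*Lower bound on $c$.* Dropping the terms with $i\ne j$,
$$c'-a_j'\ge(\rho-\eta_jw_j)(c-a_j)\ge0.$$
The same argument applies with $a_j$ and $w_j$ exchanged.

*Upper bound on $c$.* The terms linear in $\eta$ cancel. By the Cauchy–Schwarz inequality,
$$c'^2-\|a'\|^2=\rho^2(c^2-\|a\|^2)+\Big(\sum_i\eta_ia_iw_i\Big)^2-c^2\sum_i\eta_i^2w_i^2\le\Big(\rho^2-\sum_i\eta_i^2w_i^2\Big)(c^2-\|a\|^2).$$
The right-hand side is nonpositive because $\sum_i\eta_i^2w_i^2\le\mu^2M^2\le\rho^2$.

*Upper bound on $s_j$.* If $s_j\le M/2$, then $s_j'\le(1+\mu\Lambda)s_j\le M$. If $s_j>M/2$, then $a_jw_j\ge\frac29s_j^2\ge1$ and $c\ge s_j/2$. Hence $z_j\ge s_j^3/9\ge M^3/72\ge\Phi$. By (1),
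$$\eta_jc\le\frac{\mu\,z_jq(z_j)}{a_jw_j}\le\mu\lambda,$$
so $s_j'\le s_j\le M$. □

**Proof of Lemma 2.** Initially $s_j\ge1.8>\theta$. Let $t_j<t$ be the last time before $t$ at which $s_j>\theta$, and put $h_j:=t-t_j$. By (4), every step satisfies $s_j'\ge\rho s_j$. Therefore $\theta/2\ge\theta\rho^{h_j}$. Since $\log(1/\rho)\le4\mu\lambda$,
$$h_j\ge\frac{\log2}{4\mu\lambda}\ge\frac1{6\mu\lambda}.$$

Now consider a step $t'$ with $t_j<t'<t$. We have $t'<\tau$, so some unit has size greater than $\theta/2$, and Lem. 1 gives $c\ge\theta/4$. We also have $s_j\le\theta$, so $z_j\le\Lambda\theta^2/4=\frac14$ and $q(z_j)\ge\frac14$. If this step feeds $j$, then
$$s_j'\ge(\rho+\gamma)s_j\ge\rho(1+\gamma)s_j,\qquad\gamma:=\frac{\mu\theta}{16BN}\le1.$$

Let $F_j$ be the number of steps among $t_j,\dots,t-1$ that feed $j$. The last inequality applies to all but at most one of them. Hence
$$\theta/2\ge s_j(t)\ge\theta\rho^{h_j}(1+\gamma)^{F_j-1}.$$
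Since $1+\gamma\le2$, this implies $\rho^{h_j}(1+\gamma)^{F_j}\le1$. Using $\log(1+\gamma)\ge\gamma/2$, we conclude that
$$F_j\le\frac{8\mu\lambda}{\gamma}\,h_j=\varepsilon h_j.\qquad\square$$

**Proof of Lemma 3.** Since $\varepsilon<1$, Lem. 2 shows that each $j\in A_t$ is missed by some batch. So each singleton in $A_t$ is avoidable.

List the elements of $A_t$ in nonincreasing order of $h_j$. Cut this list greedily into consecutive blocks $P_1,\dots,P_K$, extending each block for as long as it remains avoidable. These blocks cover at least $n-r$ patterns, so $J_r\le K<\infty$. Let $L_i$ be the window length of the first element of $P_i$, which is the largest in that block.

Fix $i<K$, and let $Q$ consist of $P_i$ together with the first element of $P_{i+1}$. By construction $Q$ is not avoidable, so every step feeds some member of $Q$. The last $L_{i+1}$ steps before time $t$ lie inside the window of every member of $Q$. Counting these steps with Lem. 2 and (5),
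$$L_{i+1}\le\sum_{j\in Q}\varepsilon h_j\le n\varepsilon L_i\le\kappa L_i.$$
Since $\kappa\le1$, $K\ge J_r$ and $L_K\ge1/(6\mu\lambda)$, we obtain
$$\max_{j\in A_t}h_j=L_1\ge\kappa^{1-K}L_K\ge\frac{\kappa^{1-J_r}}{6\mu\lambda}.\qquad\square$$
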